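# Limits of Network Assisted Factor Model Estimation with Extra Latent Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A network among $p$ individuals can sharpen the estimation of their factor loadings from a short panel. We determine how much of this gain survives when the network also depends on latent variables that do not enter the panel. We consider a fixed number of factors, $T\le p$ periods, sub-Gaussian errors, and a dense logistic latent space network with bounded latent vectors. The minimax rate is obtained up to constants for every latent dimension above the number of factors. It depends on the network signal and on the separation between the loadings and the extra variables. With a signal of constant order and no separation condition, the minimax squared error has order $1/(T+\sqrt p)$ under pure homophily or pure heterophily. It has order $1/T$ when the two coexist. Both rates are the same for one extra dimension as for arbitrarily many. One polynomial-time estimator attains the rate without knowing the latent dimension, the signs, the signal or the separation. It uses an $O(\sqrt p)$ spectral norm error bound for logit matrices of bounded factorization norm and arbitrary rank.

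*Key words and phrases:* approximate factor model, heterophily, latent space model, minimax lower bound, spectral norm

## 1. Introduction

Factor models describe the co-movement of many individuals through a few common variables. When $p$ individuals are observed for $T\le p$ periods, principal components estimate the loadings with average squared error of order $1/T$ (Bai, 2003). This error is large in short panels, which has motivated the use of auxiliary data. For example, Fan et al. (2016) projected the panel onto a space generated by observed covariates. Yu et al. (2020) instead shrank the loadings toward eigenvectors of a network Laplacian, and bounded the error in terms of the resulting bias.

Zhao, Fan and Zhang (preprint), hereafter ZFZ, gave the network a generative model. Their edges follow a logistic latent space model (Hoff et al., 2002) with an indefinite inner product (Rubin-Delanchy et al., 2022). Some coordinates thus express homophily and others heterophily. The latent positions are linear functions of the loadings. In suitable small-$T$ regimes, ZFZ obtained squared errors $O_p\{(\log p/T)^{5/4}\}$ for sparse error covariance and $O_p\{(\log p/T)^{3/2}\}$ for diagonal error covariance.

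These rates require the latent dimension $k$ to equal the number of factors $r$. However, two stocks may be held by the same fund for many reasons other than their factor exposures. Remark 1 of ZFZ accordingly introduces a model with $k>r$, and their Section 6 leaves its theory and computation open. We call the $k-r$ extra coordinates *private*.

The closest result on private coordinates is that of Li et al. (2024), who extended the joint model of Zhang et al. (2022). They estimated the network's latent positions with average squared error $O_p(1/p)$. They assumed an identity link, a positive semidefinite probability matrix, fixed dimensions, and a nonsingular limiting covariance of the latent variables. The last two conditions exclude private variables that are numerous, weak, or nearly collinear with the loadings.

In this paper, we find the minimax rate in the extended model of ZFZ without those conditions. Throughout, $r$ is fixed and the latent vectors and degree parameters are bounded, so the network is dense. The minimax results assume $T\le p$ and sub-Gaussian errors that are independent of the network.

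There are three contributions. First, we prove a lower bound for all estimators. Let $v$ be the strength of the loadings in the network and $s$ their distance from the span of the private variables. When homophily and heterophily coexist, the bound is
$$
\min\left[\frac1T,\ \frac1{pv^2s^2}+\min\left\{\frac{k}{pT},\ (pTvs)^{-2/3}\right\}\right].
$$
When all coordinates have the same sign, the term $1/(v\sqrt p)$ joins the outer minimum. In particular, one private coordinate can remove the whole gain from a network with both signs. A network with one sign is always worth at least order $v\sqrt p$ periods.

Second, we attain the bound by an adaptive estimator computable in polynomial time.

Third, we estimate the logit matrix with spectral norm error $O(\sqrt p)$ at any rank, provided that its factorization norm is bounded. The Frobenius norm bounds for likelihood methods in Cai and Zhou (2013), Davenport et al. (2014) and Ma et al. (2020) give order $\min(\sqrt{kp},p^{3/4})$ here, which is not enough for our purpose. The spectral results for infinite-rank kernels in Tang et al. (2013) and Tang and Cape (2025) concern the probability matrix rather than its logit.

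Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 constructs the least favorable examples. Section 5 concludes. The remaining proofs are in the supplementary material that follows it.

## 2. Methodology

### 2.1 Model and Parameter Estimation

The panel $Y\in\mathbb R^{p\times T}$ satisfies
$$
Y=\mu\mathbf 1_T^\top+BF+\mathcal E,\qquad FF^\top=TI_r,\qquad F\mathbf 1_T=0, \tag{2.1}
$$
where $B\in\mathbb R^{p\times r}$ is the loading matrix, $\mathcal E=(e_1,\dots,e_T)$, and $T\ge r+1$. The factors are treated as unknown parameters and normalized as in ZFZ.

Write $J_p=I_p-\mathbf 1_p\mathbf 1_p^\top/p$ and $g(x)=e^x/(1+e^x)$. Scalar functions act on matrices entrywise. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means $P_{ij}$, where $P=g(\Theta)$ and
$$
\Theta=H+\alpha\mathbf 1_p^\top+\mathbf 1_p\alpha^\top,\qquad H=J_pB\Omega B^\top J_p+\Upsilon S\Upsilon^\top. \tag{2.2}
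$$
Here $\Omega$ is symmetric and nonsingular, $\Upsilon=J_p\Upsilon\in\mathbb R^{p\times(k-r)}$ holds the private coordinates, and $S$ is diagonal with entries $\pm1$. This is the model in Remark 1 of ZFZ. The matrix $\Upsilon$ need not have full rank.

Let $q_1$ and $q_2$ count the positive and negative eigenvalues of $\operatorname{diag}(\Omega,S)$, so that $q_1+q_2=k$. They are the numbers of homophilous and heterophilous coordinates. We call the network *pure* if $q_1q_2=0$ and *mixed* otherwise. The loss is that of ZFZ,
$$
\ell(\widehat B,B)=\min_{O^\top O=I_r}p^{-1}\|\widehat BO-B\|_F^2 .
$$

The estimator uses the network to order the directions of $\mathbb R^p$ and the panel to decide how many to keep. Let $\widehat\Theta$ be the output of Algorithm 1 below, and put $\widehat H=J_p\widehat\Theta J_p$. Order the eigenvectors of $\widehat H$ by decreasing absolute eigenvalue. For $0\le j\le p$, let $V_j$ be the span of $\mathbf 1_p$ and the first $j$ eigenvectors, and let $\Pi_j$ be the orthogonal projection onto $V_j$.

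Let $\widehat\Lambda_j$ be a best approximation of $\Pi_jYJ_T$ in Frobenius norm with rank at most $r$. By the singular value decomposition, write $\widehat\Lambda_j=\widehat B_j\widehat F_j$ with $\widehat F_j\widehat F_j^\top=TI_r$. Our estimator is
$$
\widehat B=\widehat B_{\hat\jmath},\qquad \hat\jmath\in\operatorname*{argmin}_{0\le j\le p}\left\{\|YJ_T-\widehat\Lambda_j\|_F^2+\lambda j\right\}. \tag{2.3}
$$
For fixed $j$, this is projected principal component analysis (Fan et al., 2016) with estimated covariates. The choice $j=p$ gives ordinary principal components. The selection rule is penalized least squares in the manner of Birgé and Massart (2001).

### 2.2 Computing Algorithm

The factorization norm, or max-norm, of a matrix $X$ is
$$
\gamma(X)=\min\left\{\max_i\|x_i\|\,\max_j\|y_j\|:\ X_{ij}=x_i^\top y_j\ \text{for all } i,j\right\},
$$
where the vectors may have any dimension. Let $\mathcal M_L$ be the convex set of symmetric $p\times p$ matrices with $\gamma(X)\le L$. The symbol $\circ$ denotes the entrywise product.

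We seek $X\in\mathcal M_L$ whose residual $g(X)-A$ has small spectral norm. This constraint is not convex. However, whenever it fails, a leading eigenvector of the residual yields a step toward $\Theta$.

**Algorithm 1**

1. Input $A$ and $L\ge1$. Set $\kappa=2+2\cosh L$, $M=1+2L\kappa$ and $X=0$.
2. Compute $R=g(X)-A$. Return $\widehat\Theta=X$ if $\|R\|_2\le6M\sqrt p$, or if more than $4\kappa^2L^2p$ updates have been made.
3. Let $x$ be a unit eigenvector of $R$ for an eigenvalue of largest modulus, and let $\epsilon$ be the sign of that eigenvalue. With $y=(|x_1|,\dots,|x_p|)^\top$, set
$$G=\epsilon\,g'(X)\circ xx^\top+\kappa\,R\circ yy^\top .$$
4. Replace $X$ by the Frobenius projection of $X-\sqrt p\,G/(4\kappa^2)$ onto $\mathcal M_L$. Go to Step 2.

Each projection is a semidefinite program and needs only constant accuracy (Section S.2). The running time is therefore polynomial for fixed $L$. The constants are chosen to keep the proofs short and are very conservative. The termination proof uses a decreasing squared distance, as in Frieze and Kannan (1999) and Kakade et al. (2011).

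### 2.3 Benefits and Limits of Network

We explain informally why the signs matter. Take $r=1$, $k=2$ and a centered loading vector $b=m+\delta w$. Suppose that $m$ is known and $w$ is an unknown vector of signs. The panel reveals $w_i$ only if $T\delta^2$ is large.

If the private coordinate $u$ has the opposite sign, then $H=bb^\top-uu^\top$. The choice $u=b$ hides $w$ from the network completely.

If it has the same sign, then $H=bb^\top+uu^\top$. The choice $u=m-\delta w$ cancels the terms linear in $\delta$ but leaves
$$H=2mm^\top+2\delta^2ww^\top.$$
Each individual has $p-1$ potential edges, so $w_i$ stays hidden only while $p\delta^4$ is small. This suggests the squared error $p^{-1/2}$.

Further private coordinates of the same sign cannot hide more. They preserve the inequality $H\succeq bb^\top$, which keeps $b$ close to the leading eigenvectors of $H$. This inequality acts as a source condition in an inverse problem whose operator is observed with noise (Hoffmann and Reiss, 2008).

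## 3. Theoretical Properties

We write $\sigma_j(X)$ for the $j$th largest singular value of $X$. Its spectral, Frobenius and nuclear norms are $\|X\|_2$, $\|X\|_F$ and $\|X\|_*$, and $\langle X,Z\rangle=\operatorname{tr}(X^\top Z)$. Let $\Pi_\Upsilon$ be the projection onto the column space of $\Upsilon$. Fix $r\ge1$ and $K\ge8\sqrt r$. The positive constants $c$ and $C$ depend only on $r$ and $K$. All other quantities may vary with $p$.

**Assumption 1.** (1) The matrices $\mathcal E$ and $A$ are independent.

(2) For every $X\in\mathbb R^{p\times T}$, $E\exp\langle\mathcal E,X\rangle\le\exp(K^2\|X\|_F^2/2)$.

**Assumption 2.** (1) The rows of $B$ and $\Upsilon$ have Euclidean norm at most $K$, and $\max_i|\alpha_i|\le K$.

(2) We have $p^{-1}B^\top J_pB\succeq I_r$ and $v\le\sigma_r(\Omega)\le\sigma_1(\Omega)\le K$, where $0<v\le1$.

**Assumption 3.** The matrix $B_\perp=(I_p-\Pi_\Upsilon)J_pB$ satisfies $p^{-1}B_\perp^\top B_\perp\succeq s^2I_r$, where $0\le s\le1$.

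Assumption 1(2) allows cross-sectional and serial dependence and imposes no sparsity. It holds for centered Gaussian errors whose $pT\times pT$ covariance matrix has spectral norm at most $K^2$. Assumption 2 gives pervasive factors and a dense network, as in ZFZ. Assumption 3 measures what remains of the loadings after regression on the private variables. It is vacuous for $s=0$, and it holds with $s=1$ when $k=r$.

Let $\Xi=\Xi(p,T,q_1,q_2,v,s)$ be the set of models (2.1)–(2.2) with sign counts $(q_1,q_2)$ that satisfy Assumptions 1–3. With $1/0=\infty$, define
$$
\psi_1=\frac1{pv^2s^2},\qquad \psi_2=\min\left\{\frac k{pT},\ (pTvs)^{-2/3}\right\},
$$
$$
\psi=\begin{cases}\min\{1/T,\ \psi_1+\psi_2\},& q_1q_2>0,\\[2pt] \min\{1/T,\ \psi_1+\psi_2,\ 1/(v\sqrt p)\},& q_1q_2=0.\end{cases}
$$

The first result concerns the network alone.

**Theorem 1.** *Let $L\ge1$, and generate $A$ from any $\Theta\in\mathcal M_L$. With probability at least $1-e^{-p}$, the output of Algorithm 1 satisfies*
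$$\|\widehat\Theta-\Theta\|_2\le11\kappa M^2\sqrt p .$$

The main step is the deterministic inequality
$$
\|X-\Theta\|_2\le\kappa M\,\|g(X)-g(\Theta)\|_2\qquad\text{for all }X,\Theta\in\mathcal M_L. \tag{3.1}
$$
Thus the logistic link can be inverted stably in spectral norm on $\mathcal M_L$, whatever the rank. Assumption 2 gives $\Theta\in\mathcal M_L$ for $L=4K^3+K^2+2K$. From now on we use this $L$ and take $\lambda=256rK^2$.

**Theorem 2.** *For $r+1\le T\le p$ and $k\ge r$, the estimator (2.3) satisfies*
$$\sup_\Xi E\,\ell(\widehat B,B)\le C\psi .$$

The estimator requires $r$ and $K$ but none of $k,q_1,q_2,v,s$. The next theorem shows that its rate cannot be improved.

**Theorem 3.** *For $r+1\le T\le p$, $p\ge16r^2$ and $k\ge r+1$,*
$$\inf_{\widetilde B}\ \sup_\Xi\ \Pr\{\ell(\widetilde B,B)\ge c\psi\}\ge1/8,$$
*where the infimum is over all estimators. This holds even if the errors are independent $N(0,1)$ variables and $\mu,F,\Omega,S,\alpha$ are known.*

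By Theorems 2 and 3, the minimax risk has order $\psi$. Table 1 lists three special cases.

Table 1: Order of the minimax risk for $v=1$, $T\le p$ and $k>r$.

| Private coordinates | Pure network | Mixed network |
|---|---|---|
| $s=0$, any $k$ | $1/(T+\sqrt p)$ | $1/T$ |
| any $s$, fixed $k$ | $1/(T+\sqrt p+ps^2)$ | $1/(T+ps^2)$ |
| $s=1$, $k\ge(pT)^{1/3}$ | $1/p+(pT)^{-2/3}$ | $1/p+(pT)^{-2/3}$ |

The first row shows how far the rates of ZFZ extend to $k>r$ without a separation condition. For mixed networks, no rate $o(1/T)$ holds uniformly. For pure networks, the rate $(\log p/T)^{3/2}$ cannot hold uniformly once $T\gg p^{1/3}\log p$. The last row shows that dimension has a cost even under good separation, but only when $T\ll\sqrt p$.

**Remark 1.** Theorem 2 also covers nonparametric relations between loadings and latent positions. Suppose that $\Theta_{ij}=\alpha_i^*+\alpha_j^*+\mathcal K(\zeta_i,\zeta_j)$, with bounded $\alpha_i^*$ and a bounded positive semidefinite kernel $\mathcal K$. Let $B_{il}=h_l(\zeta_i)$ satisfy the conditions on $B$ in Assumption 2, with $\sum_l\|h_l\|_{\mathcal K}^2\le1/v$ in the reproducing kernel norm.

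By the Cauchy–Schwarz inequality, the kernel matrix satisfies $\mathbf K\succeq vBB^\top$. Hence (2.2) holds with $\Omega=vI_r$, $S=I$ and $\Upsilon\Upsilon^\top=J_p(\mathbf K-vBB^\top)J_p$. The rows of $\Upsilon$ and the entries of $\alpha$ are bounded. Under Assumption 1 and $T\le p$, the risk is therefore $O\{1/(T+v\sqrt p)\}$. Neither the kernel nor the positions need be known.

The next result shows that the two rates for $s=0$ also arise when the private coordinates are weak. Their own signs are then what matters.

**Proposition 1.** *Let $s=0$ and $r+1\le T\le p$.*

*(1) If $S=\pm I$ and $\|\Upsilon\|_2^2\le vp/4$, then $E\,\ell(\widehat B,B)\le C/(T+v\sqrt p)$ under Assumptions 1 and 2, even if $\Omega$ is indefinite.*

*(2) Let $q_1q_2>0$, $k\ge r+2$ and $p\ge16r^2$. The lower bound $c/T$ of Theorem 3 holds on a subfamily in which the rows of $\Upsilon$ have squared norm at most $Cv/\sqrt T$. On this subfamily, $\Theta$ is fixed and equals the logit matrix of a model with $k=r$ satisfying Assumption 2.*

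By part (2), no examination of the network alone can exclude the unfavorable case. Finally, two of the upper bounds need only second moments.

**Proposition 2.** *Replace Assumption 1(2) by $\max_t\|E(e_te_t^\top)\|_2\le K^2$, keep the other assumptions, and allow any $T\ge r+1$. For a pure network,*
$$E\,\ell(\widehat B_{\lfloor\sqrt p\rfloor},B)\le C/(v\sqrt p).$$
*For any network with $k\le p$, we have $E\,\ell(\widehat B_k,B)\le C(\psi_1+k/p)$.*

For $k=r$, the last bound is $C/(pv^2)$. This is one of the three terms in Theorem 4 of ZFZ. Under the conditions of their Theorem 3, it is of smaller order than the bound given there.

## 4. Least Favorable Examples

### 4.1 Settings

Assume $p\ge16r^2$. Let $n$ be the largest power of two with $2rn\le p$, so that $n>p/(4r)\ge\sqrt p\ge4$. Choose $r$ disjoint groups of $2n$ individuals. For $x\in\mathbb R^n$, let $\iota_lx\in\mathbb R^p$ equal $\sqrt{p/(2n)}\,(x,-x)$ on group $l$ and zero elsewhere. With $|x|_n^2=\|x\|^2/n$,
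$$
\mathbf 1_p^\top\iota_lx=0,\qquad p^{-1}\|\iota_lx\|^2=|x|_n^2,\qquad \|\iota_lx\|_\infty\le\sqrt{2r}\,\|x\|_\infty .
$$

Let $d\le n/4$ be a power of two, and split $\{1,\dots,n\}$ into $d$ consecutive blocks of equal length. Let $\phi_j$ equal $(1,-1,1,-1,\dots)$ on block $j$ and zero elsewhere. Put $m=2\cdot\mathbf 1_n$, and let $z$ repeat the pattern $(1,1,-1,-1)$. The vectors $m,z,\phi_1,\dots,\phi_d$ are mutually orthogonal.

For $\theta\in\{-1,1\}^d$, define
$$
w_\theta=\sum_j\theta_j\phi_j,\qquad b_\theta=am+\delta w_\theta,\qquad B_\theta=(\iota_1b_\theta,\iota_2m,\dots,\iota_rm),
$$
where $\sqrt3/2\le a\le1$ and $0<\delta\le1$. Take $\mu=\alpha=0$, any fixed $F$ satisfying (2.1), and independent $N(0,1)$ errors. Let $\Omega=v\operatorname{diag}(\omega_1,\dots,\omega_r)$ with $\omega_l=\pm1$.

Each example specifies private vectors $u\in\mathbb R^n$ and their signs in $S$. The corresponding columns of $\Upsilon$ are $\iota_1u$, and the other columns are zero. The unspecified signs are chosen to give the counts $(q_1,q_2)$.

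In all examples, the matrix of private vectors has rows of norm at most $5$, so Assumption 2 holds. The groups are disjoint, so Assumption 3 holds whenever $b_\theta$ has $|\cdot|_n$-distance at least $s$ from the span of the private vectors.

The only part of $\Theta$ that can depend on $\theta$ is $\omega_1\iota_1N_\theta\iota_1^\top$, where
$$N_\theta=vb_\theta b_\theta^\top+\sum_u\pm uu^\top$$
and the signs are relative to $\omega_1$. We call $\theta$ and $\theta'$ *neighbors* if they differ in one coordinate.

### 4.2 Constructions

**Example I** (one private coordinate of the opposite sign). Take $d=n/4$, $a=1$ and $u=\sqrt v\,(b_\theta+2sz)$, with sign $-\omega_1$. For a matrix $N_0$ not depending on $\theta$,
$$N_\theta=N_0-2vs\delta(w_\theta z^\top+zw_\theta^\top).$$
For neighbors, $\|w_\theta-w_{\theta'}\|=4$. Hence
$$\|N_\theta-N_{\theta'}\|_F\le16vs\delta\sqrt n. \tag{4.1}$$

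**Example II** (one private coordinate of the same sign). Take $d=n/4$, $a=1$ and $u=\sqrt v\,(m-\delta w_\theta+2sz)$, with sign $\omega_1$. For another fixed matrix $N_0$,
$$N_\theta=N_0+2v\delta^2w_\theta w_\theta^\top-2vs\delta(w_\theta z^\top+zw_\theta^\top).$$
For neighbors, $\|w_\theta w_\theta^\top-w_{\theta'}w_{\theta'}^\top\|_F\le8\sqrt n$. Hence
$$\|N_\theta-N_{\theta'}\|_F\le16v(\delta^2+s\delta)\sqrt n. \tag{4.2}$$
A similar cancellation of first-order terms causes fourth-root rates in overfitted mixtures (Chen, 1995). Taing and Levin (2026) found a fourth-root rate for adjacency spectral embedding with too large a dimension.

In Examples I and II, $u/\sqrt v=b'+2sz$, where $|b'|_n=|b_\theta|_n\ge2$ and $z$ is orthogonal to $b'$ and $b_\theta$. The squared distance from $b_\theta$ to the span of $u$ is therefore at least
$$
|b_\theta|_n^2-\frac{|b_\theta|_n^4}{|b_\theta|_n^2+4s^2}=\frac{4s^2|b_\theta|_n^2}{|b_\theta|_n^2+4s^2}\ge2s^2 .
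$$
Thus Assumption 3 holds.

**Example III** (many private coordinates). Suppose that
$$
k\ge4r,\qquad d\le k/4,\qquad vd\delta^2\le1/4,\qquad v^2s^2d^2\delta^2\le3/4. \tag{4.3}
$$
The more frequent sign occurs at least $k/2\ge d+1$ times, and $d\le k-r$. Give this sign to the first factor and to $d$ private coordinates.

Put $\Phi=(\phi_1,\dots,\phi_d)$, $\vartheta=\theta/\sqrt d$, $\xi=\delta\sqrt{vd}$ and $a=\sqrt{1-\xi^2}$. Define $u$ by rotating the orthogonal pair $(\sqrt v\,m,\Phi\vartheta)$:
$$
\sqrt v\,b_\theta=a\sqrt v\,m+\xi\Phi\vartheta,\qquad u=-\xi\sqrt v\,m+a\Phi\vartheta .
$$
The private vectors are the columns of $U=u\vartheta^\top+\Phi(I_d-\vartheta\vartheta^\top)$. Then
$$N_\theta=vb_\theta b_\theta^\top+UU^\top=vmm^\top+\Phi\Phi^\top,$$
so the law of the network does not depend on $\theta$. The diagonal of this identity shows that the rows of $U$ have squared norm at most $5$.

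The columns of $\Phi(I_d-\vartheta\vartheta^\top)$ are orthogonal to $b_\theta$ and $u$. The distance from $b_\theta$ to the span of $U$ thus equals its distance to the span of $u$. The rotation preserves the Gram determinant, which is $4v/d$ in the normalized inner product. By (4.3), the squared distance is
$$
\frac{4}{d\,|u|_n^2}=\frac4{a^2+4v^2d^2\delta^2}\ge s^2 .
$$
Thus Assumption 3 holds.

**Example IV** (two weak private coordinates). Take $s=0$, $d=n/4$ and $a=1$, and put $\bar b=m+\delta w_\theta/2$. Use $\sqrt{v\delta/2}\,(\bar b-w_\theta)$ with sign $\omega_1$ and $\sqrt{v\delta/2}\,(\bar b+w_\theta)$ with sign $-\omega_1$. Then
$$N_\theta=vb_\theta b_\theta^\top-v\delta(\bar bw_\theta^\top+w_\theta\bar b^\top)=vmm^\top.$$
The matrix of private vectors has rows of squared norm $v\delta(\bar b_i^2+1)\le8v\delta$.

## 5. Conclusion

We have obtained the minimax rate for loadings when a dense logistic network has more latent dimensions than the panel has factors, under Assumptions 1–3 with fixed $r$ and $T\le p$. When homophily and heterophily coexist, a uniform gain over this class requires separation between the loadings and the private variables. A pure network needs no separation and no bound on its dimension.

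Several questions remain. One is the corresponding rate for sparse networks or a growing number of factors. Another is whether a joint likelihood estimator attains $\psi$. We have not optimized the dependence of the constants on $K$ or studied the estimator numerically, and practical use would require data-driven thresholds.

## Supplementary Material

Section S.1 gives four lemmas. Sections S.2–S.4 prove Theorems 1–3, and Section S.5 proves the propositions.

### S.1 Useful Lemmas

We use standard facts about nets (Vershynin, 2018, Sections 4.2 and 4.4). The unit sphere of $\mathbb R^n$ has a $1/4$-net with at most $9^n$ points. The norm $\|X\|_2$ is at most twice the maximum of $x^\top Xy$ over two such nets. For symmetric $X$, it is at most twice the maximum of $|x^\top Xx|$ over one net.

The first lemma is classical; see Linial et al. (2007) for background.

**Lemma S.1.** *The function $\gamma$ is a norm. For $p\times p$ matrices $X$ and $Z$,*
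$$
\max_{i,j}|X_{ij}|\le\gamma(X),\qquad \|X\|_*\le p\gamma(X),
$$
$$
\gamma(X\circ Z)\le\gamma(X)\gamma(Z),\qquad \|X\circ Z\|_2\le\gamma(X)\|Z\|_2 .
$$

*Proof.* Write $X=UV^\top$, where all rows of $U$ and $V$ have squared norm at most $\gamma(X)$. Concatenating such factorizations gives the triangle inequality. The first bound is the Cauchy–Schwarz inequality, and the second follows from $\|X\|_*\le\|U\|_F\|V\|_F$. Tensor products of rows give the third. For the fourth, let $U_l,V_l$ be the columns of $U,V$, and let $x,y$ be unit vectors. Then
$$
x^\top(X\circ Z)y=\sum_l(x\circ U_l)^\top Z(y\circ V_l)\le\|Z\|_2\Big(\sum_l\|x\circ U_l\|^2\sum_l\|y\circ V_l\|^2\Big)^{1/2}\le\gamma(X)\|Z\|_2.\qquad\square
$$

**Lemma S.2.** *The event $\mathcal A=\{\|A-P\|_2\le5\sqrt p\}$ has probability at least $1-e^{-p}$.*

*Proof.* For a unit vector $x$, Hoeffding's inequality gives $\Pr\{|x^\top(A-EA)x|>t\}\le2e^{-t^2}$. Take $t=2\sqrt p$ and a union bound over a net. Then $\|A-EA\|_2\le4\sqrt p$ except with probability $2\cdot9^pe^{-4p}\le e^{-p}$. The matrix $P-EA$ is diagonal and has norm at most one. $\square$

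Define $\beta_j=p^{-1}\|(I_p-\Pi_j)B\|_F^2$. Note that $\beta_j\le K^2$ and $\beta_p=0$.

**Lemma S.3.** *Under Assumption 1,*
$$E\{\ell(\widehat B,B)\mid A\}\le C\min_{0\le j\le p}\left(\beta_j+\frac j{pT}+\frac1p\right).$$

*Proof.* Put $\Lambda=BF$ and $\widehat\Lambda=\widehat\Lambda_{\hat\jmath}=\widehat B\widehat F$. Since $\|\widehat FF^\top/T\|_2\le1$,
$$
T^{-1}\|\widehat\Lambda-\Lambda\|_F^2\ge\|\widehat B\|_F^2+\|B\|_F^2-2\|B^\top\widehat B\|_*=p\,\ell(\widehat B,B). \tag{S.1}
$$

We have $YJ_T=\Lambda+\mathcal EJ_T$. The matrix $\widehat\Lambda_j$ is closest to $YJ_T$ among matrices of rank at most $r$ with columns in $V_j$. Fix $j$ and compare with $\Lambda^*=\Pi_j\Lambda$. By (2.3),
$$
\|\widehat\Lambda-\Lambda\|_F^2\le\|\Lambda^*-\Lambda\|_F^2+2\langle\mathcal EJ_T,\widehat\Lambda-\Lambda^*\rangle+\lambda(j-\hat\jmath).
$$
The matrix $\widehat\Lambda-\Lambda^*$ has rank at most $2r$ and columns in $V_{j\vee\hat\jmath}$. The middle term is therefore at most
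$$
2\sqrt{2r}\,\|\Pi_{j\vee\hat\jmath}\mathcal E\|_2\|\widehat\Lambda-\Lambda^*\|_F\le8r\|\Pi_{j\vee\hat\jmath}\mathcal E\|_2^2+\tfrac12\|\widehat\Lambda-\Lambda\|_F^2+\tfrac12\|\Lambda^*-\Lambda\|_F^2 .
$$
Since $\|\Lambda^*-\Lambda\|_F^2=pT\beta_j$, we obtain
$$
\|\widehat\Lambda-\Lambda\|_F^2\le3pT\beta_j+16r\|\Pi_{j\vee\hat\jmath}\mathcal E\|_2^2+2\lambda(j-\hat\jmath). \tag{S.2}
$$

Given $A$, each $V_i$ is a fixed space of dimension at most $i+1$. Put $n_i=i+1+T$. Assumption 1 and the net bound give, for $t\ge0$,
$$
\Pr\{\|\Pi_i\mathcal E\|_2^2>8K^2(4n_i+t)\mid A\}\le9^{n_i}e^{-4n_i-t}\le e^{-n_i-t}.
$$
Summing over $i$ shows that $Z=\max_i(\|\Pi_i\mathcal E\|_2^2-32K^2n_i)_+$ satisfies $E(Z\mid A)\le8K^2$. Now insert
$$\|\Pi_{j\vee\hat\jmath}\mathcal E\|_2^2\le32K^2(j+\hat\jmath+1+T)+Z$$
in (S.2). The terms in $\hat\jmath$ cancel because $2\lambda=512rK^2$. Take conditional expectations and apply (S.1). $\square$

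**Lemma S.4.** *In the setting of Section 4.1, suppose that all neighbors satisfy*
$$
\frac{2pT\delta^2}d+r^2\|N_\theta-N_{\theta'}\|_F^2\le\frac12. \tag{S.3}
$$
*Then every estimator $\widetilde B$ has $\max_\theta\Pr_\theta\{\ell(\widetilde B,B_\theta)\ge\delta^2/8\}\ge1/8$.*

*Proof.* We use Assouad's argument (Tsybakov, 2009, Chapter 2). Let $\rho$ be the Hamming distance. The matrix $B_\theta^\top B_{\theta'}$ is diagonal with positive entries, so the optimal rotation is the identity. Hence
$$\ell(B_\theta,B_{\theta'})=4\delta^2\rho(\theta,\theta')/d.$$
Let $\hat\theta$ minimize $\ell(\widetilde B,B_\theta)$. The triangle inequality for $\sqrt\ell$ gives $\ell(\widetilde B,B_\theta)\ge\delta^2\rho(\hat\theta,\theta)/d$.

For neighbors, the Kullback–Leibler divergence between the panel laws is
$$\|(B_\theta-B_{\theta'})F\|_F^2/2=2pT\delta^2/d.$$
Bernoulli laws with logits $x$ and $y$ have divergence at most $(x-y)^2/8$, since $g'\le1/4$. The divergence between the network laws is thus at most
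$$
\frac{\|\Theta_\theta-\Theta_{\theta'}\|_F^2}{16}=\frac{p^2}{16n^2}\|N_\theta-N_{\theta'}\|_F^2\le r^2\|N_\theta-N_{\theta'}\|_F^2 .
$$
By (S.3) and Pinsker's inequality, neighboring laws have total variation distance at most $1/2$.

Under the uniform prior on $\theta$, each coordinate of $\hat\theta$ is therefore wrong with probability at least $1/4$. So $E_\theta\rho(\hat\theta,\theta)\ge d/4$ for some $\theta$. Since $\rho\le d$, this implies $\Pr_\theta\{\rho(\hat\theta,\theta)\ge d/8\}\ge1/8$. $\square$

### S.2 Proof of Theorem 1

Let $X\in\mathcal M_L$, $\Delta=X-\Theta$ and $D=g(X)-g(\Theta)$. Then $\gamma(\Delta)\le2L$, and all entries of $X$ and $\Theta$ lie in $[-L,L]$.

We have $1/g'(t)=2+2\cosh t$ and $|g''|\le1$. The mean value theorem and Taylor's formula give
$$
\Delta_{ij}^2\le\kappa\,\Delta_{ij}D_{ij},\qquad D=g'(X)\circ\Delta+Q,\qquad |Q_{ij}|\le\Delta_{ij}^2. \tag{S.4}
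$$

*Step 1: proof of (3.1).* If $|Z_{ij}|\le Z'_{ij}$ for all $i,j$, then $\|Z\|_2\le\|Z'\|_2$. By (S.4) and Lemma S.1,
$$
\|Q\|_2\le\|\Delta\circ\Delta\|_2\le\kappa\|\Delta\circ D\|_2\le2L\kappa\|D\|_2 .
$$
Let $W$ have entries $2+2\cosh X_{ij}$. The power series of $\cosh$ and Lemma S.1 give $\gamma(W)\le\kappa$. Since $\Delta=W\circ(D-Q)$,
$$
\|\Delta\|_2\le\kappa(\|D\|_2+\|Q\|_2)\le\kappa M\|D\|_2 .
$$

*Step 2: each update makes progress.* Work on $\mathcal A$, and put $\eta=\|A-P\|_2\le5\sqrt p$. In the notation of Algorithm 1, $D=R+(A-P)$. By (S.4) and Lemma S.1,
$$
\begin{aligned}
\|R\|_2=\epsilon x^\top Rx&\le\epsilon x^\top Dx+\eta\\
&\le\epsilon x^\top\{g'(X)\circ\Delta\}x+\kappa\,y^\top(\Delta\circ D)y+\eta\\
&\le\epsilon x^\top\{g'(X)\circ\Delta\}x+\kappa\,y^\top(\Delta\circ R)y+2L\kappa\eta+\eta\\
&=\langle G,\Delta\rangle+M\eta .
\end{aligned}
$$
An update is made only if $\|R\|_2>6M\sqrt p$. In that case $\langle G,\Delta\rangle\ge\sqrt p$.

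Since $|R_{ij}|\le1$, we have $\|G\|_F\le1/4+\kappa\le2\kappa$. Projection onto $\mathcal M_L$ does not increase the distance to $\Theta$. The next iterate $X^+$ therefore satisfies
$$
\|X^+-\Theta\|_F^2\le\Big\|\Delta-\frac{\sqrt p}{4\kappa^2}G\Big\|_F^2\le\|\Delta\|_F^2-\frac p{4\kappa^2}.
$$

*Step 3: conclusion.* The initial squared distance is at most $L^2p^2$, so at most $4\kappa^2L^2p$ updates occur. The algorithm must then stop with $\|R\|_2\le6M\sqrt p$. At that point $\|D\|_2\le11M\sqrt p$, and Step 1 proves the theorem. $\square$

The exact projection may be replaced by any point of $\mathcal M_L$ within Frobenius distance $1/(32L\kappa^2)$ of it. The set $\mathcal M_L$ has diameter at most $2Lp$, so this increases the squared distance to $\Theta$ by at most $p/(8\kappa^2)$. The same conclusion then holds with twice as many updates allowed.

### S.3 Proof of Theorem 2

The rows of $J_pB$ have norm at most $2K$. Hence $\gamma(H)\le4K^3+K^2$ and $\gamma(\Theta)\le L$. Also $H=J_p\Theta J_p$, so Section S.2 gives $\|\widehat H-H\|_2\le C\sqrt p$ on $\mathcal A$.

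Work on $\mathcal A$. Let $j<p$, and let $x$ be a unit vector orthogonal to $V_j$. (If there is none, $\beta_j=0$.) Then $J_px=x$ and $\|\widehat Hx\|\le\sigma_{j+1}(\widehat H)$. The matrix $H$ has rank at most $k$ and nuclear norm at most $Lp$. By Weyl's inequality,
$$
\|Hx\|\le\sigma_{j+1}(H)+2\|\widehat H-H\|_2\le\tau_j:=\frac{Lp}{j+1}\,\mathrm I(j<k)+C\sqrt p. \tag{S.5}
$$
Moreover, $\beta_j\le rp^{-1}\max_x\|B^\top x\|^2$, where the maximum is over such $x$.

For any signs, $(I_p-\Pi_\Upsilon)Hx=B_\perp\Omega B^\top x$. Assumptions 2 and 3 give $sv\sqrt p\,\|B^\top x\|\le\tau_j$. Thus, for $s>0$,
$$
\beta_j\le C\left\{\psi_1+\frac{\mathrm I(j<k)}{(j+1)^2v^2s^2}\right\}. \tag{S.6}
$$

For a pure network, the two terms of $x^\top Hx$ in (2.2) have the same sign. Thus $v\|B^\top x\|^2\le|x^\top Hx|\le\tau_j$, and
$$
\beta_{\lfloor\sqrt p\rfloor}\le C/(v\sqrt p). \tag{S.7}
$$

We now apply Lemma S.3 with four choices of $j$.

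- For $j=p$, we have $\beta_j+j/(pT)=1/T$.
- For $s>0$ and $j=\min(k,p)$, this sum is at most $C\psi_1+k/(pT)$.
- For $s>0$ and $j=\min\{\lfloor(pT)^{1/3}(vs)^{-2/3}\rfloor,p\}$, it is at most $C\{\psi_1+(pTvs)^{-2/3}\}$.
- For a pure network and $j=\lfloor\sqrt p\rfloor$, it is at most $C/(v\sqrt p)$.

Since $T\le p$ and $v,s\le1$, we have $1/p\le\psi$. The conditional risk on $\mathcal A$ is therefore at most $C\psi$. Outside $\mathcal A$, Lemma S.3 with $j=p$ bounds it by $C$. That event contributes at most $Ce^{-p}\le C\psi$. $\square$

### S.4 Proof of Theorem 3

Put $c_0=1/(1024r)$. When $d=n/4$, the first term of (S.3) is at most $32rT\delta^2$.

*Case 1: $\psi_2\le4r\psi_1$.* This case includes $s=0$.

For a mixed network, use Example I with $\delta^2=c_0/(T+pv^2s^2)$. By (4.1) and $n\le p/(2r)$, the left side of (S.3) is at most
$$32rT\delta^2+128rpv^2s^2\delta^2\le128rc_0<1/2 .$$

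For a pure network, use Example II with $\delta^2=c_0/(T+pv^2s^2+v\sqrt p)$. By (4.2), the left side of (S.3) is at most
$$32rT\delta^2+256rpv^2(s^2\delta^2+\delta^4)\le256r(c_0+c_0^2)\le1/2 .$$

In both situations, $\psi_1+\psi_2\le(4r+1)\psi_1$ implies $\delta^2\ge c_0\psi/\{3(4r+1)\}$. Lemma S.4 gives the claim.

*Case 2: $\psi_2>4r\psi_1$.* Since $\psi_1\ge1/p$, we have $k\ge pT\psi_2>4r$. Also,
$$
\psi_2^3\le(pTvs)^{-2}=\frac{\psi_1}{pT^2}\le\frac{\psi_2}{pT^2},
$$
so $pT\psi_2\le\sqrt p$.

Let $d$ be the largest power of two not exceeding $pT\psi_2/4$, and put $\delta^2=d/(4pT)$. Then $d\le k/4$ and $d\le\sqrt p/4\le n/4$. Furthermore,
$$
vd\delta^2\le\frac{d^2}{4pT}\le\frac1{64},\qquad v^2s^2d^2\delta^2=\frac{v^2s^2d^3}{4pT}\le\frac{(pTvs)^2\psi_2^3}{256}\le\frac1{256}.
$$
Thus (4.3) holds, and Example III belongs to $\Xi$ whether the network is pure or mixed.

In that example $N_\theta$ is constant, so the left side of (S.3) equals $1/2$. Finally, $d>pT\psi_2/8$ and $\psi\le2\psi_2$ give $\delta^2\ge\psi/64$. Lemma S.4 completes the proof. $\square$

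### S.5 Proofs of Propositions 1 and 2

*Proposition 1(1).* Lemma S.3 gives the bound $C/T$, which suffices if $v\sqrt p<1$. Assume $v\sqrt p\ge1$ and work on $\mathcal A$.

Take $j=\lfloor\sqrt p\rfloor$ and $x$ as in (S.5), so that $\tau=\tau_j\le C\sqrt p$. Write $y=B^\top x$ and $N=\Upsilon S\Upsilon^\top$. The matrix $N$ is semidefinite, and $\|y\|\le\|\Omega y\|/v$. Hence
$$
\|Nx\|^2\le\|N\|_2\,|x^\top Nx|\le\frac{vp}4\left(\tau+|y^\top\Omega y|\right)\le\frac{vp\tau}4+\frac p4\|\Omega y\|^2 .
$$
By Assumption 2,
$$\sqrt p\,\|\Omega y\|\le\|J_pB\Omega y\|\le\tau+\|Nx\|.$$
Together these give $\sqrt p\,\|\Omega y\|\le2\tau+\sqrt{vp\tau}$. It follows that
$$
\beta_j\le r\left\{8\Big(\frac{\tau}{pv}\Big)^2+\frac{2\tau}{pv}\right\}\le\frac C{v\sqrt p}.
$$
Apply Lemma S.3, and treat the complement of $\mathcal A$ as in Section S.3.

*Proposition 1(2).* Use Example IV with $\delta^2=c_0/T$. The left side of (S.3) is at most $32rc_0<1/2$, so Lemma S.4 applies. The rows of $\Upsilon$ have squared norm at most $16rv\delta$. The logit matrix is that of the model with loadings $(\iota_1m,\dots,\iota_rm)$, the same $\Omega$, and no private coordinates. $\square$

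*Proposition 2.* For fixed $j$, the derivation of (S.2) applies with $\hat\jmath=j$. The moment condition gives
$$E(\|\Pi_j\mathcal E\|_2^2\mid A)\le E(\|\Pi_j\mathcal E\|_F^2\mid A)\le K^2(j+1)T.$$
By (S.1),
$$
E\{\ell(\widehat B_j,B)\mid A\}\le3\beta_j+16rK^2(j+1)/p .
$$
On $\mathcal A$, use (S.7) for $j=\lfloor\sqrt p\rfloor$ and (S.6) for $j=k$. Neither bound involves the panel. Outside $\mathcal A$, use $\beta_j\le K^2$. $\square$
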